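\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Stabilization Theorem\\ for Branching Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled branching network is a Markovian queueing network in which a finished job is replaced by a random batch of new jobs of bounded size, and a scheduler selects the distribution of the batch. Br\'azdil and Kiefer proved that one can decide in polynomial time whether some scheduler makes such a network ergodic and, if so, compute a static randomized ergodic scheduler under which the stationary total queue size has an exponential moment. We give a short proof of the whole theorem that relies only on textbook facts about Markov chains and linear programming. Our Lyapunov function is the sum of the exponentials of the queue sizes, minimized over all ways of undoing service. Its drift inequality follows from the first-order conditions at the minimum and holds in every state, with explicit constants.
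\end{abstract}

\section{Introduction}

The first question in the performance analysis of a system of servers is whether it can keep up with its load. For \emph{Jackson networks}~\cite{Jackson}, where a finished job moves to another queue or leaves, the answer can be read off from a product formula for the stationary distribution. Parallel programs need a richer model, since one task may spawn several and a controller may decide where they go. For this purpose Br\'azdil and Kiefer~\cite{BK} introduced \emph{controlled branching networks}. These have no product formula in general. Nevertheless, the main theorem of~\cite{BK} (Theorem~\ref{thm:main} below) says that stabilizability is decidable in polynomial time, and that every stabilizable network has an efficiently computable static randomized scheduler under which the queue sizes have exponential tails.

The main difficulty is to show that an uncontrolled network is stable if each server is faster than its nominal load. One looks for a \emph{Lyapunov function}, that is, a measure of congestion that tends to decrease when it is large. The obvious candidate fails.

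\begin{example}[a server that is too fast]\label{ex:fast}
Jobs arrive at queue~1 with rate~$1$. Server~1 works with rate~$10$ and turns each job into two jobs for queue~2. Server~2 works with rate~$3$ and produces nothing. The nominal loads are $1$ and~$2$, so both servers are fast enough. But while both queues are nonempty, queue~2 grows at mean rate $20-3=17$. So for every $\theta>0$ the function $\Phi(x)=e^{\theta x_1}+e^{\theta x_2}$ has positive drift in the states $(1,m)$ with large~$m$.
\end{example}

The defect of $\Phi$ is that serving a job can increase it. We repair this by allowing service to be undone: $V(x)$ is the least value of~$\Phi$ that can be obtained from~$x$ by reversing arbitrary amounts of mean service. Then, to first order, service never increases~$V$. Moreover, an idle server misses only a bounded decrease of~$V$. These two observations give a geometric drift inequality in a few lines (Lemma~\ref{lem:drift}).

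The proof in~\cite{BK} uses a maximum of linear functions instead. It shows with Farkas' lemma that the function belonging to an empty queue cannot attain the maximum, smooths the maximum by integration, and obtains ergodicity and the exponential moment from the arguments of Down and Meyn~\cite{DM}. We need none of these steps. The converse direction also becomes shorter. In~\cite{BK} an arbitrary ergodic scheduler is first made memoryless by a theorem from~\cite{Puterman}, and its long-run action frequencies are then analyzed with the strong law of large numbers and the ergodic theorem. We take a single expectation over the first excursion from the empty state, which works directly for all schedulers.

\smallskip\noindent\emph{Related work.}
The model, the theorem, the linear program and the scheduler derived from it are due to~\cite{BK}, as is the constant~$\gamma$ below. We know of no other proof of the theorem. The closest arguments concern Jackson networks, without branching or control. Fayolle, Malyshev, Menshikov and Sidorenko~\cite{FMMS} constructed Lyapunov functions for them. Ignatiouk-Robert and Tibi~\cite{IT} use sums of exponentials of linear forms. Their forms are built from the hitting probabilities of a single job and must satisfy a domination condition like the one in~\cite{BK}. Chang, Thomas and Kiang~\cite{CTK} prove stability by stochastic comparison. In the version of Blanchet and Chen~\cite[Section~3]{BC}, the servers are slowed down until each queue has negative drift on its own, and a coupling shows that slowing down can only increase the number of jobs. This inequality fails with branching, but the idea motivated our definition of~$V$. Minimizing a convex cost over all states with at least a given workload is familiar from Meyn's effective cost~\cite{Meyn} and from the lifting map of Kelly and Williams~\cite{KW}, and $V$ is of this type. The passage from a drift inequality to a moment bound (see~\cite{MT}) and the balancing of flows over one excursion are standard techniques; we carry out both in full. Our contribution is the choice of~$V$ for this problem and the proof of its drift inequality.

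\section{Preliminaries}

\emph{Vectors and Matrices.}
Let $\N=\{0,1,\ldots\}$. Vectors are rows, $x^T$ is the transpose of~$x$, and $\norm{x}:=\sum_i|x_i|$. Inequalities between vectors hold componentwise. We write $\zero$ and $\one$ for the all-zero and all-one vectors and $e^{(i)}$ for the $i$th unit vector, with $e^{(0)}:=\zero$. The $i$th row of a matrix~$A$ is~$A_i$.

\smallskip\noindent\emph{Networks.}
We use the model of~\cite{BK}. There are $n$ queues and an integer branching factor $K\ge1$. A \emph{production function} is a probability distribution on $\{r\in\N^n : \norm{r}\le K\}$, given by listing its nonzero values. A \emph{controlled branching network}~$\Net$ has an arrival rate $\mu_0>0$, service rates $\mu_1,\ldots,\mu_n>0$, an arrival production function $\Prob_0$ not concentrated on~$\zero$, and disjoint finite nonempty action sets $\Sigma_1,\ldots,\Sigma_n$, with a production function $\Prob_\xi$ for each action~$\xi$. Rates and probabilities are rationals written in binary. Put
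\[
 M:=\sum_{i=0}^n\mu_i\,,\qquad
 \alpha:=\mu_0\sum_r\Prob_0(r)\,r\,,\qquad
 A_\xi:=\sum_r\Prob_\xi(r)\,r\,.
\]

\smallskip\noindent\emph{Schedulers.}
The state is the vector $x\in\N^n$ of queue sizes. It starts at~$\zero$ and evolves in epochs. At the beginning of an epoch a \emph{scheduler} selects $\sigma\in\Sigma_1\times\cdots\times\Sigma_n$. The choice may be randomized and may depend measurably on the entire history of states, actions and times. The duration of the epoch is exponentially distributed with rate $\mu(x):=\mu_0+\sum_{i:x_i>0}\mu_i\le M$. At its end one index~$i$, either $0$ or a nonempty queue, \emph{fires}; the index~$i$ has probability $\mu_i/\mu(x)$. The new state is $x-e^{(i)}+r$, where $r$ is drawn from $\Prob_0$ if $i=0$ and from $\Prob_{\sigma_i}$ otherwise. Thus a firing changes each coordinate by at most~$K$. We write $x(t)$ for the state at time~$t$. A scheduler is \emph{static} if it draws $\sigma$ from the same distribution in every epoch, whatever the history.

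\smallskip\noindent\emph{Markov chains.}
A network is \emph{purely stochastic} if each queue has only one action. Then $x(t)$ is a continuous-time Markov chain whose rates satisfy $\sum_y q(x,y)\le M$. Its generator~$Q$ acts on functions by $(Qf)(x):=\sum_y q(x,y)(f(y)-f(x))$. We use two textbook facts about countable chains with such bounded rates.
\begin{enumerate}
\item[(F1)] \emph{Uniformization.} The matrix $U:=I+Q/M$ is stochastic, and the transition matrix for time~$t$ is $\sum_{k\ge0}e^{-Mt}\frac{(Mt)^k}{k!}\,U^k$.
\item[(F2)] \emph{Convergence} \cite[Sections 3.5 and 3.6]{Norris}. Let the chain be irreducible, with at least two states. Then either $\Pr(x(t)=x)\to0$ for every state~$x$, or all expected return times are finite and there is a probability distribution~$\pi$ with $\Pr(x(t)=x)\to\pi(x)$ for every state~$x$.
\end{enumerate}

\section{Results}

Let $R:=\inf\{t>0 : x(t)=\zero\text{ and }x(t')\ne\zero\text{ for some }t'<t\}$ be the return time to the empty state. The process, and the scheduler that induces it, are called \emph{ergodic} if $\E[R]<\infty$. If the limits $\pi(x):=\lim_{t\to\infty}\Pr(x(t)=x)$ exist and sum to~$1$, they form the \emph{stationary distribution}.

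\begin{theorem}[Br\'azdil and Kiefer~\cite{BK}]\label{thm:main}
Given a controlled branching network, one can decide in polynomial time whether it has an ergodic scheduler of any kind. If it does, one can compute in polynomial time a static randomized ergodic scheduler that has a stationary distribution~$\pi$ with
\[
 \sum_{x\in\N^n}e^{\delta\norm{x}}\,\pi(x)<\infty\qquad\text{for some }\delta>0 .
\]
\end{theorem}

In Section~\ref{sec:pure} we show that a purely stochastic network is stable if its traffic can be carried at rates below the service rates (Proposition~\ref{prop:pure}). In Section~\ref{sec:control} we show that every ergodic scheduler yields such rates, and that such rates yield a static scheduler (Proposition~\ref{prop:LP}).

\subsection{Purely stochastic branching networks}\label{sec:pure}

Let $\Net$ be purely stochastic. Let $A$ be the matrix whose $i$th row is $A_\xi$ for the only action $\xi\in\Sigma_i$, and put $B:=I-A$ and $\mu:=(\mu_1,\ldots,\mu_n)$. A firing of queue~$i$ changes the state by $-B_i$ on average. So the mean velocity in state~$x$ is
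\begin{equation}\label{eq:velocity}
 \Delta(x):=\sum_y q(x,y)\,(y-x)=\alpha-\sum_{i:x_i>0}\mu_iB_i\,.
\end{equation}

\begin{proposition}\label{prop:pure}
Suppose that some $\lambda\in\Rp^n$ satisfies the traffic inequalities
\begin{equation}\label{eq:traffic}
 \alpha+\lambda A\le\lambda<\mu\,.
\end{equation}
Then $\Net$ is ergodic and has a stationary distribution~$\pi$ with $\sum_x e^{\delta\norm{x}}\pi(x)<\infty$ for some $\delta>0$.
\end{proposition}

Call queue~$i$ \emph{reachable} if $(\alpha A^m)_i>0$ for some $m\in\N$. The other queues never receive a job, and deleting them preserves~\eqref{eq:traffic}. For the rest of this subsection we therefore assume~\eqref{eq:traffic} and that all queues are reachable.

\begin{lemma}\label{lem:basic}
There are vectors $c,w\ge\one$ with $cB=\one$ and $Bw^T=\one^T$. The state~$\zero$ can be reached from every state.
\end{lemma}

\begin{proof}
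Iterating~\eqref{eq:traffic} gives $\sum_{k\ge0}\alpha A^k\le\lambda$. Hence the $i$th row of $A^*:=\sum_{k\ge0}A^k$ satisfies $(\alpha A^m)_i\,A^*_i\le\sum_{k\ge0}\alpha A^{m+k}\le\lambda$ for all~$m$, and it is finite because $i$ is reachable. So $A^*=B^{-1}$, and we take $c:=\one A^*$ and $w^T:=A^*\one^T$.

In a state $x\ne\zero$ some queue~$i$ can fire. This lowers $xw^T$ by $B_iw^T=1$ on average, hence by at least~$1$ with positive probability. Since $xw^T$ is never negative, finitely many such steps lead to~$\zero$.
\end{proof}

We fix the positive constants
\[
 \gamma:=\min_i\frac{\mu_i-\lambda_i}{c_i}\,,\qquad
 \theta:=\frac{\gamma}{2MK^2}\,,\qquad
 \delta:=\frac{\theta}{\norm{w}}\,.
\]
As $\gamma\le\mu_i$ for $1\le i\le n$, we have $n\gamma\le M$ and $\theta K\le1/2$. The Lyapunov function is defined for $x\in\N^n$ by
\[
 V(x):=\min_{u\in\Rp^n}\Phi(x+uB)\,,\qquad\text{where}\quad
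 \Phi(z):=\sum_{j=1}^n e^{\theta z_j}\quad\text{for }z\in\R^n .
\]
Here $u_i$ is the amount of service undone at queue~$i$. The point $z=x+uB$ may have negative coordinates, but $\norm{w}\max_jz_j\ge zw^T=xw^T+\norm{u}\ge\norm{x}+\norm{u}$. Therefore $\Phi(x+uB)\ge e^{\delta(\norm{x}+\norm{u})}$. This shows that the minimum is attained and that
\begin{equation}\label{eq:lower}
 V(x)\ge e^{\delta\norm{x}}\,.
\end{equation}
The next lemma is the core of the proof.

\begin{lemma}\label{lem:drift}
For all $x\in\N^n$ we have $(QV)(x)\le\theta\left(M-\frac{\gamma}{2}V(x)\right)$.
\end{lemma}

\begin{example}
In Example~\ref{ex:fast} we have $x+uB=(x_1+u_1,\ x_2-2u_1+u_2)$, and minimizing gives
\[
 V(x)=\begin{cases}
  e^{\theta x_1}+e^{\theta x_2} & \text{if }\theta(x_1-x_2)\ge\ln2\,,\\
  3\cdot4^{-1/3}\,e^{\theta(2x_1+x_2)/3} & \text{otherwise.}
 \end{cases}
\]
Near the states $(1,m)$ where $\Phi$ failed, $V$ depends only on $2x_1+x_2$, the work that lies ahead of server~2. Server~1 does not change this quantity, and its drift there is $2-3<0$.
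\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Fix~$x$ and a minimizer~$u$. Put $z:=x+uB$ and $p:=(e^{\theta z_1},\ldots,e^{\theta z_n})$, so that $V(x)=\one p^T$. The derivative of $\Phi(x+uB)$ with respect to~$u_i$ is $\theta g_i$, where $g^T:=Bp^T$. We claim that
\begin{equation}\label{eq:key}
 g_i\ge0\ \text{ for all }i\,,\qquad\text{and}\qquad g_i\le1\ \text{ if }x_i=0\,.
\end{equation}
Indeed, minimality gives $g_i\ge0$, with equality if $u_i>0$. And if $x_i=u_i=0$, then $z_i=-(uA)_i\le0$, so $g_i=p_i-A_ip^T\le p_i\le1$.

By~\eqref{eq:traffic} we have $\alpha\le\lambda B$, hence $\alpha p^T\le\lambda g^T$. It follows that
\begin{align*}
 \Delta(x)\,p^T
 &\le(\lambda-\mu)\,g^T+\sum_{i:x_i=0}\mu_ig_i && \text{by~\eqref{eq:velocity}}\\
 &\le-\gamma\,c\,g^T+M && \text{by~\eqref{eq:key} and $\mu-\lambda\ge\gamma c$}\\
 &=-\gamma V(x)+M && \text{as $cg^T=cBp^T=\one p^T$.}
\end{align*}

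Now consider a transition from $x$ to $x+h$. We bound $V(x+h)$ by using the same~$u$. Since $|h_j|\le K$, and $e^s\le1+s+s^2$ for $|s|\le1$,
\[
 V(x+h)\le\Phi(z+h)=\sum_jp_je^{\theta h_j}\le V(x)+\theta\,hp^T+\theta^2K^2V(x)\,.
\]
Subtract $V(x)$, multiply by $q(x,x+h)$ and sum over~$h$. As $M\theta K^2=\gamma/2$, we obtain
\[
 (QV)(x)\le\theta\,\Delta(x)\,p^T+M\theta^2K^2V(x)\le\theta\left(M-\tfrac{\gamma}{2}V(x)\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Put $C:=2M/\gamma$ and $\eta:=\theta/C\in(0,1)$. Lemma~\ref{lem:drift} says that $UV\le(1-\eta)V+\eta C$. Since $V(\zero)\le\Phi(\zero)=n\le C$, induction gives $(U^kV)(\zero)\le C$ for all~$k$. By~\eqref{eq:lower} and~(F1),
\begin{equation}\label{eq:moment}
 \E\big[e^{\delta\norm{x(t)}}\big]\le\E\big[V(x(t))\big]\le C\qquad\text{for all }t\ge0\,.
\end{equation}
By Lemma~\ref{lem:basic} the chain is irreducible on the set of states reachable from~$\zero$. By~\eqref{eq:moment} and Markov's inequality, the finite set $\{x : e^{\delta\norm{x}}\le2C\}$ has probability at least $1/2$ at all times. This excludes the first alternative in~(F2). So $\E[R]<\infty$ and the stationary distribution~$\pi$ exists. Fatou's lemma applied to~\eqref{eq:moment} gives $\sum_xe^{\delta\norm{x}}\pi(x)\le C$.
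\end{proof}

\subsection{Controlled branching networks}\label{sec:control}

Now let $\Net$ be any controlled branching network. For $\xi\in\Sigma_i$ put $B_\xi:=e^{(i)}-A_\xi$. The \emph{traffic LP} of~\cite{BK} has a variable~$\rho$ and, for each action~$\xi$, a variable $\lambda_\xi\ge0$ that represents its firing rate:
\[
 \text{minimize }\rho\quad\text{subject to}\quad
 \sum_\xi\lambda_\xi B_\xi=\alpha\quad\text{and}\quad
 \sum_{\xi\in\Sigma_i}\lambda_\xi\le\rho\,\mu_i\quad(1\le i\le n)\,.
\]

\begin{proposition}\label{prop:LP}\leavevmode
\begin{enumerate}
\item If $\Net$ has an ergodic scheduler, then the traffic LP has a feasible solution with $\rho<1$.
\item From a rational feasible solution with $\rho<1$ one can compute in polynomial time a static randomized scheduler under which the conclusions of Proposition~\ref{prop:pure} hold.
\end{enumerate}
\end{proposition}

\begin{proof}
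\emph{Part 1.} Fix an ergodic scheduler. Let $x^{(k)}$, $\sigma^{(k)}$ and $t_k$ be the state, the selected actions and the duration of epoch $k\ge1$. Let $N$ be the number of epochs before time~$R$, so that $R=t_1+\cdots+t_N$ and $x^{(N+1)}=x^{(1)}=\zero$. Let $H_k$ be the history up to and including the choice of~$\sigma^{(k)}$; it determines whether $k\le N$. By the definition of an epoch,
\begin{align*}
 \E[t_k\mid H_k]&=1/\mu(x^{(k)})\ \ge\ 1/M\,,\\
 \E\big[x^{(k+1)}-x^{(k)}\mid H_k\big]&=\E[t_k\mid H_k]\,\Big(\alpha-\sum_{i:x^{(k)}_i>0}\mu_iB_{\sigma^{(k)}_i}\Big)\,.
\end{align*}
Multiply each line by the indicator of $k\le N$, take expectations and sum over~$k$. The first line gives $\E[N]\le M\,\E[R]<\infty$. In the second line the increments and the factor in parentheses are bounded, so we may exchange sum and expectation on both sides. The left side telescopes, and we get
\[
 \zero=\E[R]\,\alpha-\sum_{i=1}^n\sum_{\xi\in\Sigma_i}\mu_iT_\xi B_\xi\,,
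\]
where $T_\xi$ is the expected time before~$R$ during which queue~$i$ is nonempty and $\xi$ is selected for it. All queues are empty in the first epoch, so $\sum_{\xi\in\Sigma_i}T_\xi\le\E[R]-1/\mu_0$. Hence $\lambda_\xi:=\mu_iT_\xi/\E[R]$ for $\xi\in\Sigma_i$ and $\rho:=1-1/(\mu_0\E[R])<1$ form a feasible solution.

\emph{Part 2.} Put $\lambda_i:=\sum_{\xi\in\Sigma_i}\lambda_\xi$, so that $\lambda_i\le\rho\mu_i<\mu_i$. For $\xi\in\Sigma_i$ let $P_\xi:=\lambda_\xi/\lambda_i$ if $\lambda_i>0$, and $P_\xi:=1/|\Sigma_i|$ otherwise. In both cases $\lambda_iP_\xi=\lambda_\xi$. These numbers describe the scheduler: in every epoch, and independently for each queue~$i$, it selects $\xi\in\Sigma_i$ with probability~$P_\xi$.

The selected actions influence neither the duration of the epoch nor the index that fires. So the induced process is that of the purely stochastic network in which queue~$i$ has the production function $\sum_{\xi\in\Sigma_i}P_\xi\Prob_\xi$. For this network $B_i=\sum_{\xi\in\Sigma_i}P_\xi B_\xi$, and so $\lambda:=(\lambda_1,\ldots,\lambda_n)$ satisfies $\lambda B=\sum_\xi\lambda_\xi B_\xi=\alpha$. Thus \eqref{eq:traffic} holds and Proposition~\ref{prop:pure} applies.
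\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The traffic LP is rational and of polynomial size, and its constraints force $\rho\ge0$. So in polynomial time one can either detect that it is infeasible or compute a rational optimal solution~\cite{Schrijver}. By Proposition~\ref{prop:LP}, an ergodic scheduler exists exactly if the LP is feasible with optimum below~$1$. In that case part~2 provides the required static scheduler.
\end{proof}

\section{Conclusions}

We have derived the stabilization theorem for controlled branching networks from two short computations: the first-order conditions~\eqref{eq:key} for a minimized sum of exponentials, and the balance of flows over one excursion. The proof also gives the explicit bound~\eqref{eq:moment}. For the network started empty under the computed scheduler, it holds at all times as well as in the steady state. Once the unreachable queues are deleted, one matrix inversion yields its constants $\delta$ and~$C$, so these too are computable in polynomial time.

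We have not tried to optimize~$\delta$. It would be interesting to know whether a static scheduler with a nearly optimal tail exponent can be found efficiently.

\end{document}
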